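\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Driver Diversity and a Critical Penetration Rate for Rapid Event-Triggered Regulation of First-Order Mixed-Autonomy Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Event-triggered ramp metering for traffic made of human-driven vehicles (HVs) and autonomous vehicles (AVs) has been studied on models in which all human drivers are identical. This paper shows that differences among drivers change what such control can achieve. We consider congested equilibria of a first-order area-occupancy model with a prescribed inflow mix and an arbitrary, possibly continuous, distribution of vehicle types. For the linearized model, we determine the supremum of the decay rates attainable with a minimum dwell time. It is independent of the dwell time, and it is infinite exactly when an explicit echo function vanishes at high frequency. In that case an observer-based event-triggered controller, measuring only the total inflow, regulates the nonlinear model at any prescribed rate with any prescribed dwell time. This holds for small, uniformly small $H_0^2$ perturbations, with short smooth transitions between held values, and the decay is in $C^1$. If the measure defining the echo has an atom and no singular continuous part, no triggering rule with a dwell time attains every rate, even for smooth data. For one AV type and human speeds with a continuous positive density on an interval, both populations being congested, the alternative is explicit. Every rate is attainable when the AV speed lies in the human range. Otherwise every rate is attainable above an explicit critical penetration rate, and below it the rate is limited unless an explicit coefficient vanishes.
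\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{amp} meters cannot change their rate continuously. Each rate must be held for some minimum time, called the dwell time, before the next is posted. Zhang and Yu~\cite{ZY} recently designed an event-triggered control (ETC) for a linearized two-class model of HVs and AVs. Their simulations suggest that held inputs perform almost as well as continuous ones, and that regulation becomes easier as the share of AVs grows. This paper asks when holding the input limits the speed of regulation at all, and how the answer depends on the share of AVs. The answer turns on a feature that two-class models leave out: human drivers do not all travel at the same speed.

\subsection{Multi-class traffic modeling and control}
First-order models with several vehicle classes were introduced in~\cite{WW,BC}, and their wave speeds were analyzed in~\cite{ZLWD}. Area occupancy couples the classes in the Aw--Rascle--Zhang (ARZ) model of~\cite{MR}. The linearization of its two-class version is stabilized in finite time by continuous backstepping feedback~\cite{BYK}. Backstepping has also been extended to continua of linear transport equations~\cite{AK,HB}, again with continuously updated inputs. In car-following models, heterogeneity is known to affect open-loop stability; see~\cite{KT} for a recent analysis. The effect studied here is different, since it concerns what feedback can achieve and is present even when the open loop is unstable.

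\subsection{Event-triggered control}
Event-triggered backstepping for hyperbolic partial differential equations (PDEs) began with~\cite{EGMP}. It was extended to output feedback~\cite{E}, cascaded roads~\cite{EAYK} and performance barriers~\cite{SD}. These designs concern finitely many linear equations, and they typically require weak boundary reflections. Semilinear $2\times2$ systems are treated in~\cite{SCA}. For mixed-autonomy traffic, \cite{ZY} leaves the analysis of observer-based ETC and the design of periodic ETC to future work.

Sampled inputs can act on only finitely many slow modes. This principle underlies the stabilizability results of~\cite{RT,Lo}, and finite-dimensional unstable parts are used for ETC in~\cite{WS}. For bounded control operators, Baloul et al.~\cite{BBELL} obtain a uniform dwell time when the sampled dynamics is bounded. They also give a system for which no triggering rule combines a uniform dwell time with bounded trajectories. These works do not say which traffic streams have finitely many slow modes. Nor do they cover quasilinear equations, for which stability need not follow from stability of the linearization~\cite{CN}.

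\subsection{Contribution}
We study congested equilibria of a first-order model with an arbitrary distribution of vehicle types and a prescribed inflow mix. A congestion wave travels upstream, changes the inflow, and returns to the ramp as an echo carried by downstream waves. With two classes the echo is a delayed copy of the wave. With diverse drivers it may be spread over a continuum of arrival times. We prove the following.
\begin{itemize}
\item For the linearized model, the best decay rate with any given dwell time is a number $\omega^\star$ determined by the echo; no positive rate is attainable if $\omega^\star\le0$. This number is infinite if and only if the echo vanishes at high frequency (Theorem~\ref{thm:lin}).
\item If $\omega^\star=\infty$, an observer-based periodic ETC regulates the \emph{nonlinear} model at any rate with any dwell time, and no shock forms (Theorem~\ref{thm:nl}). No bound on the reflections is needed. The result is local, it measures the data in $H^2$ and the decay in $C^1$, and it joins held values by short smooth transitions.
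\item If the echo measure has no singular continuous part, no rule with a dwell time attains a positive rate above $\omega^\star$ on the nonlinear model. This remains true for smooth data and any finite loss of derivatives (Theorem~\ref{thm:no}).
\item For one AV type among continuously distributed human drivers, both populations being congested, $\omega^\star=\infty$ when the AV speed is in the human range. Otherwise $\omega^\star=\infty$ above an explicit critical penetration rate, and $\omega^\star$ has a closed form below it (Theorem~\ref{thm:pen}).
\end{itemize}

The smoothing mechanism is related to platoon dispersion~\cite{WW} and velocity averaging~\cite{GLPS}. We use the modal design of~\cite{RT,Lo,WS}, periodic triggering~\cite{HDT}, and the Aronszajn--Donoghue theory of rank-one perturbations~\cite{Si}. The nonlinear energy combines a diagonal symmetrizer of the kind found in~\cite{BC} with the boundary weights of~\cite{BaC}. The impossibility proof compares metric entropies, an idea used for controllability in~\cite{Sh}.

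Section~\ref{s2} presents the model. Section~\ref{s3} constructs a sampled feedback and an observer. Section~\ref{s4} gives the triggering rule and proves Theorems~\ref{thm:lin}--\ref{thm:no}. Section~\ref{s5} treats the penetration rate, and Section~\ref{s6} concludes.

\section{Mixed-Autonomy Traffic PDE Model with Diverse Drivers}\label{s2}

\subsection{Vehicle types and fundamental diagrams}
Vehicle types $\theta$ range over a Borel subset $\Theta$ of a Euclidean space. A finite nonzero measure $\mu$ on $\Theta$, called the \emph{fleet}, gives the equilibrium flow of each set of types. The vehicles with types in $d\theta$ have density $\rho(x,t,\theta)\,\mu(d\theta)$. A vehicle has impact area per unit road width $b(\theta)$ and speed $V(\theta,u)$, where $u$ is the area occupancy. On a road $[0,L]$ the model is
\begin{align}
&\partial_t\rho+\partial_x\big(\rho V(\theta,u)\big)=0,\qquad u=\int b\rho\,d\mu. \label{pde}
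\end{align}
With the relative flow deviation $q=\rho V(\theta,u)-1$, the boundary conditions are
\begin{align}
q(0,t,\theta)=y(t),\qquad \int q(L,t,\theta)\,d\mu=U(t). \label{bc}
\end{align}
The first condition fixes the mix of the entering flow. Its size is determined by the congestion on the road, so the scalar $y$ is part of the solution. It is our only measurement, and a detector that cannot distinguish types provides it. The input $U$ is the outflow deviation imposed by ramp metering.

\begin{assum}\label{A}
The function $V$ is measurable in $\theta$ and smooth in $u$ on a compact interval $J$, with $u$-derivatives up to order four bounded uniformly in $\theta$. The measurable functions $b$, $V$ and $-V_u$ lie between two positive constants. There is an interior point $u^\star$ of $J$ such that, with $v=V(\cdot,u^\star)$ and $c=-V_u(\cdot,u^\star)/v$,
\begin{align}
\int\frac bv\,d\mu=u^\star,\qquad \int\frac{bc}{v}\,d\mu>1. \label{cong}
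\end{align}
\end{assum}
This assumption is in force throughout. The equality makes $\rho^\star=1/v$ an equilibrium, and the inequality says that it is congested. We write $r=\rho-\rho^\star$.

\begin{remark}
In the ARZ model of~\cite{ZY}, the difference between a vehicle's speed and its equilibrium speed is transported and damped along its path. Suppose that vehicles enter at equilibrium speed. In a classical solution this difference then vanishes once the initial vehicles have left, and the model becomes~\eqref{pde} with a two-point fleet. The inlet of~\cite{ZY} instead fixes both densities and the total flow. Our theorems do not cover that inlet, or initial departures from the fundamental diagram.
\end{remark}

\subsection{Congested traffic analysis}
Let $X=L^2(\mu)$, with inner product $\ip fg=\int (b/c)fg\,d\mu$ and norm $|\cdot|$. The bracket is extended bilinearly to complex functions. Let $H=L^2(0,L;X)$, with norm $\|\cdot\|$. The norms $\|\cdot\|_{H^2}$ and $\|\cdot\|_{C^1}$ refer to $X$-valued functions of $x$, and $\|\cdot\|_\infty$ is the essential supremum in $(x,\theta)$. With $\ell=c/b$, the conditions~\eqref{bc} read $q(0,t)=y\one$ and $\ip\ell{q(L,t)}=U$.

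Taylor's formula gives, whenever $u\in J$,
\begin{align}
|q-Ar|\le C|r|^2,\qquad Af=vf-c\ip cf. \label{A-def}
\end{align}
The operator $A$ is bounded and self-adjoint on $X$. The \emph{linearized model} is $r_t+q_x=0$ with $q=Ar$ and~\eqref{bc}. Let $v_-$ and $v_+$ be the essential bounds of $v$, and set
\begin{align}
G(\lambda)=\int\frac{bc}{v-\lambda}\,d\mu,\qquad
F(\lambda)=\frac{\displaystyle\int\frac{b}{v-\lambda}\,d\mu\ \int\frac{c}{v-\lambda}\,d\mu}{\displaystyle\int\frac{bc}{(v-\lambda)^2}\,d\mu}. \label{GF}
\end{align}

\begin{lem}\label{waves}
The spectrum of $A$ consists of a simple eigenvalue $-\lambda_0<0$ and a subset of $[v_-,v_+]$. The unit eigenvector $e_0$ is a positive multiple of $c/(v+\lambda_0)$.
\end{lem}
\begin{proof}
Clearly $A\le v_+$. For $\lambda<v_-$, the operator $A-\lambda$ is invertible unless $G(\lambda)=1$, and then its kernel is spanned by $c/(v-\lambda)$. On $(-\infty,v_-)$ the function $G$ increases strictly from $0$, and $G(0)>1$ by~\eqref{cong}. So there is exactly one root, and it is negative.
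\end{proof}

Thus one wave travels upstream, and both $\ip{e_0}\one$ and $\ip{e_0}\ell$ are positive. Let $P$ be the orthogonal projection onto $e_0^\perp$. The \emph{echo measure} is the finite signed measure
\[
\nu(E)=\ip{\ell}{1_E(A)\one},\qquad E\subset[v_-,v_+].
\]
A simple eigenvalue $\lambda$ with eigenvector $c/(v-\lambda)$ has weight $\ip\ell{1_{\{\lambda\}}(A)\one}=F(\lambda)$. In particular $F_0:=F(-\lambda_0)>0$. The characteristic function $\Delta$ and the \emph{echo function} $\mathcal E$ are
\begin{align}
\Delta(s)=\ip{\ell}{\ee^{-sLA^{-1}}\one}=F_0\ee^{sL/\lambda_0}+\mathcal E(s),\qquad
\mathcal E(s)=\int \ee^{-sL/\lambda}\,\nu(d\lambda). \label{Delta}
\end{align}
We have $\Delta(0)=\mu(\Theta)>0$, and $\Delta$ has no zeros of large positive real part. Define
\begin{align}
\omega^\star=\sup\{\omega\in\mathbb R:\ \Delta\text{ has finitely many zeros in }\Re s\ge-\omega\}\in(-\infty,\infty]. \label{ostar}
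\end{align}

\subsection{Held inputs and attainable rates}
\begin{defi}
Fix $h>0$. A transition profile is a nondecreasing right-continuous function $\chi$ that equals $0$ on $(-\infty,0)$ and $1$ on $[h_0,\infty)$, where $0\le h_0<h$. A held input with dwell time $h$ is a function
\begin{align}
U(t)=\sum_j a_j\chi(t-\tau_j),\qquad \tau_0\ge0,\quad \tau_{j+1}-\tau_j\ge h. \label{held}
\end{align}
The case $h_0=0$ is the usual zero-order hold.
\end{defi}

A \emph{weak solution} of~\eqref{pde}--\eqref{bc} is a function $r\in C([0,\infty);H)$, with $u\in J$ almost everywhere, such that
\begin{align}
\frac d{dt}\int_0^L\ip\psi r\,dx=\int_0^L\ip{\psi'}q\,dx-\kappa U \label{weak}
\end{align}
for all $\kappa\in\mathbb R$ and $\psi\in C^1([0,L];X)$ with $\ip{\psi(0)}\one=0$ and $\psi(L)=\kappa\ell$. Shocks are allowed.

\begin{defi}\label{att}
A rate $\omega>0$ is attainable with dwell time $h$ for the linearized model if there are $\chi$ and $M$ such that every $r_0\in H$ admits a held input with
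\begin{align}
\|r(t)\|+|U(t)|\le M\ee^{-\omega t}\|r_0\|,\qquad t\ge0. \label{decay}
\end{align}
It is attainable for the nonlinear model if there are $\chi$, $M$, $\delta>0$ and an integer $m\ge0$ with the following property. Every $r_0\in C_c^\infty(0,L;L^\infty(\mu))$ with $\|r_0\|_{(m)}:=\max_{j\le m}\|\partial_x^jr_0\|_\infty\le\delta$ admits a held input and a weak solution satisfying~\eqref{decay} with $\|r_0\|_{(m)}$ on the right.
\end{defi}
The update times and values may depend on $r_0$ in any way. A rate that is not attainable is therefore out of reach of every triggering rule with that dwell time, whatever it measures.

\section{Boundary Controller Design}\label{s3}

\subsection{Zeros of the characteristic function}
\begin{lem}\label{zeros}
\begin{enumerate}
\item[(a)] If $\omega<\omega^\star$, then in every strip $-\omega\le\Re s\le\sigma_1$ the function $|\Delta|$ is bounded away from zero for large $|\Im s|$.
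\item[(b)] $\omega^\star=\infty$ if and only if $\mathcal E(\ii\xi)\to0$ as $|\xi|\to\infty$.
\item[(c)] Suppose that $\nu$ has no singular continuous part. Then $\omega^\star=\infty$ if and only if $\nu$ has no atom. If it has exactly one atom, of mass $F_1$ at $\lambda_1$, then
\begin{align}
\omega^\star=\frac{\ln (F_0/|F_1|)}{L/\lambda_0+L/\lambda_1}. \label{oneatom}
\end{align}
For every $\omega>\omega^\star$, each sufficiently long real interval contains the imaginary part of a zero of $\Delta$ with $\Re s>-\omega$.
\end{enumerate}
\end{lem}
\begin{proof}
The translates $\mathcal E(s+\ii\xi)$ are bounded by $C\max_\pm\ee^{-L\Re s/v_\pm}$. By Montel's theorem, every sequence $|\xi_n|\to\infty$ has a subsequence along which $\Delta(\cdot+\ii\xi_n)$ converges locally uniformly to
\[
D(s)=\zeta F_0\ee^{sL/\lambda_0}+\phi(s),\qquad |\zeta|=1,
\]
where $\phi$ is the limit of the translates of $\mathcal E$ and obeys the same bound. Call $D$ a limit function. It is not identically zero, since its first term dominates for large $\Re s$.

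If $D(s_0)=0$, Hurwitz's theorem gives zeros of $\Delta$ at $s_0+\ii\xi_n+o(1)$. Conversely, if $\Delta(s_n)\to0$, $|\Im s_n|\to\infty$ and $\Re s_n\to\sigma$, then some limit function vanishes at $\sigma$. These two facts prove (a) and the identity
\begin{align}
-\omega^\star=\sup\{\Re s:\ D(s)=0\text{ for some limit function }D\}. \label{limit}
\end{align}

If $\mathcal E(\ii\xi)\to0$, every $\phi$ vanishes on the imaginary axis, hence everywhere, and $\omega^\star=\infty$. Otherwise some $\phi$ is nonzero. Then $\ee^{-sL/\lambda_0}D(s)$ is a nonconstant entire function of exponential type with a nonzero limit as $s\to+\infty$. It cannot have the form $\ee^{as+a'}$, so it has a zero by Hadamard's theorem. This proves (b).

For (c), let $\Delta_{\rm at}$ be obtained from $\Delta$ by keeping only the atoms of $\nu$. By the Riemann--Lebesgue lemma, $\Delta-\Delta_{\rm at}\to0$ uniformly in vertical strips as $|\Im s|\to\infty$. A nonzero almost periodic function does not tend to zero, so (b) gives the first claim. With one atom, $\phi(s)=\zeta'F_1\ee^{-sL/\lambda_1}$ with $|\zeta'|=1$, and~\eqref{limit} gives~\eqref{oneatom}.

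Finally, let $\omega>\omega^\star$. Choose a limit function $D$ and a closed disk in $\Re s>-\omega$ that contains a zero of $D$, with $|D|\ge4\eta>0$ on its boundary. Some vertical translate of $\Delta_{\rm at}$ is within $\eta$ of $D$ on the disk. Since $\Delta_{\rm at}$ is uniformly almost periodic in strips, $\Delta_{\rm at}(\cdot+\ii\xi)$ is within $2\eta$ of $D$ there for a relatively dense set of $\xi$. For large $|\xi|$ in this set, Rouch\'e's theorem gives a zero of $\Delta(\cdot+\ii\xi)$ in the disk.
\end{proof}

For a zero $s$ of $\Delta$, put
\[
\psi_s(x)=\ee^{-s(L-x)A^{-1}}\ell,\qquad \Gamma_s(r)=\int_0^L\ip{\psi_s}{r}\,dx.
\]
Then $\psi_s'=sA^{-1}\psi_s$, $\psi_s(L)=\ell$ and $\ip{\psi_s(0)}\one=0$. Since $A$ is self-adjoint, $\ee^{-sxA^{-1}}$ is uniformly bounded for $x\in[0,L]$ and $s$ in a vertical strip. For zeros in such a strip, \eqref{weak} and~\eqref{A-def} give
\begin{align}
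\frac d{dt}\Gamma_s(r)=s\Gamma_s(r)-U+R_s,\qquad |R_s|\le C|s|\,\|r\|^2. \label{mode}
\end{align}
For the linearized model, $R_s=0$.

\subsection{Sampled feedback}
Consider the linear system with a source,
\begin{align}
q_t+Aq_x=f,\qquad q(0,t)=y\one,\qquad \ip\ell{q(L,t)}=U. \label{lin}
\end{align}
With $\alpha=\ip{e_0}q$, its boundary conditions are
\[
y=\frac{\alpha(0,t)}{\ip{e_0}\one},\qquad Pq(0,t)=yP\one,\qquad \alpha(L,t)=\frac{U-\ip\ell{Pq(L,t)}}{\ip\ell{e_0}}.
\]
The scalar $\alpha$ is transported with speed $-\lambda_0$. By the spectral theorem, $Pq$ solves a family of scalar transport equations with speeds in $[v_-,v_+]$. Solving along characteristics, in time steps shorter than every crossing time, gives a unique solution $q\in C([0,T];H)$ with $L^2$ traces, and
\begin{align}
\sup_{[0,T]}\|q\|\le C_T\Big(\|q(0)\|+\|U\|_{L^2(0,T)}+\sup_{[0,T]}\|f\|\Big). \label{wp}
\end{align}
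Let $\mathbb S(t)$ be the semigroup obtained for $f=0$ and $U=0$. For a sampling period $T_s$, let $B\in H$ be the state reached from rest at time $T_s$ with $f=0$ and $U=1$.

\begin{lem}\label{sampled}
Let $0<\omega<\omega^\star$ and $h>0$. There are $T_s\ge h$, a bounded real linear functional $K$ on $H$, and $\omega'>\omega$ such that $\mathcal M=\mathbb S(T_s)+BK$ satisfies $\|\mathcal M^k\|\le C\ee^{-\omega'kT_s}$ for all $k\ge0$.
\end{lem}
\begin{proof}
Choose $\omega<\omega'<\omega''<\omega^\star$. The resolvent equation $sq+Aq'=f$, with $U=0$, is solved by
\[
q(x)=y\,\ee^{-sxA^{-1}}\one+q_f(x),\qquad q_f(x)=\int_0^x\ee^{-s(x-x')A^{-1}}A^{-1}f(x')\,dx',\qquad y=-\frac{\ip\ell{q_f(L)}}{\Delta(s)}.
\]
The spectrum of the generator therefore consists of the zeros of $\Delta$. Each has a one-dimensional eigenspace and a spectral projection of finite rank.

Let $\Pi$ be the sum of these projections over the finite set $\mathcal Z$ of zeros in $\Re s\ge-\omega''$. It is real, because $\mathcal Z$ is symmetric under conjugation. On $\ker\Pi$ the resolvent is holomorphic on this half-plane. It is bounded there by Lemma~\ref{zeros}(a) and, for large $\Re s$, by the Hille--Yosida estimate. The Gearhart--Pr\"uss theorem~\cite{Pr} states that a Hilbert space semigroup with resolvent bounded on $\Re s>0$ is exponentially stable. After a shift it yields $\|\mathbb S(t)|_{\ker\Pi}\|\le C\ee^{-\omega''t}$.

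Choose $T_s\ge h$ so that the numbers $\ee^{sT_s}$, $s\in\mathcal Z\cup\{0\}$, are distinct. This excludes only a discrete set. On $\operatorname{ran}\Pi$, the left eigenvectors of $\mathbb S(T_s)$ are then those of the generator. By~\eqref{mode}, they are the multiples of the nonzero functionals $q\mapsto\Gamma_s(A^{-1}q)$, which factor through $\Pi$. The same identity gives
\[
\Gamma_s(A^{-1}B)=-(\ee^{sT_s}-1)/s\ne0.
\]
By the Hautus test, the pair $(\mathbb S(T_s)|_{\operatorname{ran}\Pi},\Pi B)$ is controllable. Choose $K=K\Pi$ so that its closed-loop matrix is nilpotent. Then $\mathcal M$ is block triangular, and its spectral radius is at most $\ee^{-\omega''T_s}$.
\end{proof}

\subsection{Boundary observer}
We estimate the state by
\begin{align}
\hat q_t+A\hat q_x=0,\qquad P\hat q(0,t)=y(t)P\one,\qquad \ip\ell{\hat q(L,t)}=U(t),\qquad \hat q(\cdot,0)=0. \label{obs}
\end{align}
The error $\tilde q=q-\hat q$ satisfies $P\tilde q(0,t)=0$ and $\ip\ell{\tilde q(L,t)}=0$. When $f=0$, its downstream part vanishes after time $L/v_-$, and all of it after $t_f=L/v_-+L/\lambda_0$. Duhamel's formula gives, for every $\omega>0$,
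\begin{align}
\ee^{\omega t}\|\tilde q(t)\|\le C_\omega\Big(\|q(0)\|+\sup_{t'\le t}\ee^{\omega t'}\|f(t')\|\Big). \label{obserr}
\end{align}

\section{Event-Triggered Controller Design}\label{s4}

\subsection{Periodic triggering condition}
\begin{defi}\label{etc}
Let $t_k=kT_s$, $\sigma\ge0$ and $U_{-1}=0$. At time $t_k$ set
\[
U_k=\begin{cases}K\hat q(t_k)&\text{if }|K\hat q(t_k)-U_{k-1}|>\sigma\|\hat q(t_k)\|,\\ U_{k-1}&\text{otherwise,}\end{cases}
\]
and apply $U(t)=U_{k-1}+(U_k-U_{k-1})\chi(t-t_k)$ on $[t_k,t_{k+1})$.
\end{defi}
The input has dwell time $h$, so Zeno behavior is excluded. Since $\hat q(\cdot,0)=0$, it vanishes on $[0,t_1)$.

\begin{lem}\label{robust}
Let $\omega$, $T_s$ and $K$ be as in Lemma~\ref{sampled}. There are $\varepsilon,M>0$ with the following property. If $\sigma,h_0\le\varepsilon$, then every solution of~\eqref{lin} under Definition~\ref{etc}, on any interval $[0,T]$ where $\|f(t)\|\le\varepsilon\|q(t)\|$, satisfies
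\[
\|q(t)\|\le M\ee^{-\omega t}\|q(0)\|,\qquad |U_k|\le M\ee^{-\omega t_k}\|q(0)\|\qquad(t,t_k\le T).
\]
\end{lem}
\begin{proof}
Take $\varepsilon\le1$ and put $Z=\sup_{[0,T]}\ee^{\omega t}\|q(t)\|$. The constants below do not depend on $T$ or $\varepsilon$. By~\eqref{obserr}, $\ee^{\omega t}\|\tilde q(t)\|\le C(\|q(0)\|+\varepsilon Z)$. The rule ensures $|U_k-K\hat q(t_k)|\le\sigma\|\hat q(t_k)\|$. Hence $\ee^{\omega t_k}(\|\hat q(t_k)\|+|U_k|)\le CZ$.

On $[t_k,t_{k+1})$ write $U=Kq(t_k)+d$, where
\[
d=-K\tilde q(t_k)+\big(U_k-K\hat q(t_k)\big)+(U_{k-1}-U_k)\big(1-\chi(\cdot-t_k)\big).
\]
The last term is supported in an interval of length $h_0$. Therefore
\[
\ee^{\omega t_k}\|d\|_{L^2(t_k,t_{k+1})}\le C\big(\|q(0)\|+\sqrt\varepsilon Z\big).
\]
By~\eqref{wp}, $q(t_{k+1})=\mathcal Mq(t_k)+g_k$ for $t_{k+1}\le T$, where $\ee^{\omega t_k}\|g_k\|$ obeys the same bound. Since $\omega'>\omega$, summing the recursion gives that bound for $\ee^{\omega t_k}\|q(t_k)\|$. Applying~\eqref{wp} between sampling times yields $Z\le C(\|q(0)\|+\sqrt\varepsilon Z)$. Choose $\varepsilon$ with $C\sqrt\varepsilon\le1/2$.
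\end{proof}

\begin{thm}\label{thm:lin}
Under Assumption~\ref{A}, consider the linearized model and any dwell time $h>0$. Every rate $0<\omega<\omega^\star$ is attained by the controller of Definition~\ref{etc}, with zero-order hold and all small $\sigma\ge0$. No rate $\omega>\max\{\omega^\star,0\}$ is attainable. In particular, all rates are attainable if and only if $\mathcal E(\ii\xi)\to0$ as $|\xi|\to\infty$.
\end{thm}
\begin{proof}
The first claim is Lemma~\ref{robust} with $f=0$. For the second, suppose that $\omega$ is attainable and fix $\max\{\omega^\star,0\}<\omega'<\omega$. There are zeros $s_j$ with $\Re s_j\ge-\omega'$ and $\xi_j=\Im s_j\to\infty$. Integrating~\eqref{mode} and using~\eqref{decay} gives
\begin{align}
\Gamma_{s_j}(r_0)=\widehat U(s_j):=\int_0^\infty\ee^{-s_jt}U(t)\,dt. \label{moment}
\end{align}
Fix a nonzero $\varphi\in C_c^\infty(0,L/\lambda_0)$ with $\varphi\ge0$, and define
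\begin{align}
r^j(x)=\frac{\varphi(t)\cos(\xi_jt)}{\lambda_0\ip\ell{e_0}}\,e_0\quad\text{at }t=\frac{L-x}{\lambda_0},
\qquad\text{so that}\qquad
\Gamma_{s_i}(r^j)=\int\ee^{s_it}\varphi(t)\cos(\xi_jt)\,dt. \label{data}
\end{align}
The norms $\|r^j\|$ are bounded, and $\liminf_j|\Gamma_{s_j}(r^j)|>0$. For the input associated with $r^j$, the bound~\eqref{decay} gives $|a_k|\le C\ee^{-\omega\tau_k}$ in~\eqref{held}. An integration by parts then gives
\[
|\widehat U(s_j)|\le|s_j|^{-1}\sum_k|a_k|\ee^{\omega'(\tau_k+h)}\le C/|s_j|\to0.
\]
This contradicts~\eqref{moment}. The last claim follows from Lemma~\ref{zeros}(b).
\end{proof}

\subsection{Regulation of the nonlinear model}
The nonlinear terms contain a derivative of the state, so Lemma~\ref{robust} applies only while the solution is small in $C^1$. We show that the $H^2$ norm grows at most at a rate independent of the controller. When $\omega^\star=\infty$, the $L^2$ norm can be made to decay much faster, and the interpolation inequality
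\begin{align}
\|q\|_{C^1}\le C\|q\|^{1/4}\|q\|_{H^2}^{3/4} \label{interp}
\end{align}
closes the argument. We must also construct solutions, since~\eqref{pde} may consist of infinitely many equations.

The map $\rho\mapsto q$ is $C^3$ near $\rho^\star$ in $X$, and its derivative $A$ at $\rho^\star$ is invertible. Let $\rho=\mathcal R(q)$ be its local inverse. Then~\eqref{pde} becomes $\mathcal R(q)_t+q_x=0$, or
\begin{align}
q_t+\mathcal A(q)q_x=0,\qquad \mathcal A(q)z=Vz+\rho V_u\int bz\,d\mu, \label{quasi}
\end{align}
and the boundary conditions~\eqref{bc} are linear in $q$.

\emph{Approximation by finitely many classes.} The functions $V(\theta,\cdot)$ form a totally bounded subset of $C^1(J)$. Hence there are increasing finite partitions of $\Theta$, generating its Borel sets, and functions $V^n,b^n$ that are constant in $\theta$ on each cell, such that $V^n\to V$, $V_u^n\to V_u$ and $b^n\to b$ uniformly. On each cell we use the speed law of one of its types, so the derivative bounds are preserved. Null cells are discarded.

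We make two adjustments, both vanishing as $n\to\infty$. First, we add constants to the speed laws so that no three of them agree at any $u\in J$. Almost every choice works, because the curves $u\mapsto(V_i-V_j,V_i-V_k)$ have zero area. Second, we multiply $b^n$ by a constant so that the equality in~\eqref{cong} holds. For large $n$, the resulting maps $\mathcal R^n$ and $\mathcal A^n$ are defined on a common ball about $0$ in $X$. On that ball the first three derivatives of $\mathcal R^n$ are uniformly bounded, and
\[
\eta_n:=\sup_q\|\mathcal A^n(q)-\mathcal A(q)\|\to0.
\]
After shrinking the ball, $\mathcal A^n(q)$ has a simple eigenvalue $-\lambda(q)$ near $-\lambda_0$, with a left eigenvector $\ip{e(q)}\cdot$ near $\ip{e_0}\cdot$. Both have uniformly bounded derivatives. The rest of the spectrum has positive real part.

The \emph{$n$th system} is~\eqref{quasi} with $\mathcal A^n$ and~\eqref{bc}, for $q$ constant on cells. It is strictly hyperbolic where $\rho>0$. Indeed, the equation corresponding to $G=1$ has one root below the smallest class speed and one between any two consecutive distinct class speeds. A speed shared by two classes is one further eigenvalue. The boundary conditions determine the incoming components, because $\ip{e_0}\one$ and $\ip{e_0}\ell$ are nonzero.

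We use the classical existence theorem for such finite systems~\cite{LY}; see also~\cite[Ch.~11]{BS}. If the coefficients are smooth, the speeds are distinct and nonzero, and the boundary conditions determine the incoming components, then smooth data vanishing near the corners give a unique smooth local solution. It continues as long as its first derivatives stay bounded and its values stay in a compact set on which these hypotheses hold.

\begin{lem}\label{energy}
There are $\varepsilon_1,\gamma,C>0$, independent of $T$, of the input and of large $n$, with the following property. Let $q$ be a smooth solution of the $n$th system on $[0,T]$, with $\|q(0)\|_\infty\le\varepsilon_1$ and $\sup_t\|q(t)\|_{C^1}\le\varepsilon_1$. Then $\|q(t)\|_\infty\le1/2$ and
\begin{align}
\|q(t)\|_{H^2}\le C\ee^{\gamma t}\big(\|q(0)\|_{H^2}+\|U\|_{H^2(0,t)}\big). \label{H2}
\end{align}
Let $\bar q$ be a $C^1$ solution with the same input and with values in the common ball, either of the $n'$th system or of~\eqref{quasi}. In the second case put $\eta_{n'}=0$. Then
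\begin{align}
\sup_{[0,T]}\|\bar q-q\|\le C'\big(\|\bar q(0)-q(0)\|+\eta_n+\eta_{n'}\big), \label{compare}
\end{align}
where $C'$ depends on the solutions only through $T$ and $\sup|\bar q_x|$.
\end{lem}
\begin{proof}
We omit the index $n$ from $V$, $b$ and $\mathcal R$. The hypothesis and~\eqref{quasi} give $|q_t|+|u_t|+|u_x|+|y|\le C\varepsilon_1$.

\emph{Pointwise bound.} For each type,
\[
(\partial_t+V\partial_x)(1+q)=(1+q)V_uu_t/V.
\]
A backward characteristic reaches $t=0$ or $x=0$ within time $L/\inf V$. Thus $\|q(t)\|_\infty\le C\varepsilon_1$. In particular, the weight
\[
S=-\frac{b}{\rho V_u}
\]
is uniformly close to the weight defining $\ip\cdot\cdot$ when $\varepsilon_1$ is small and $n$ is large.

\emph{Energy inequality.} Let $z\in C^1([0,L]\times[0,T];X)$ satisfy
\begin{align}
z_t+\mathcal A^n(q)z_x=f,\qquad z(0,t)\in\mathbb R\one,\qquad \int z(L,t)\,d\mu=g(t). \label{z}
\end{align}
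Multiplying by $2Sz$ and integrating in $\theta$ gives
\begin{align}
\partial_t\int Sz^2d\mu+\partial_x\Big[\int SVz^2d\mu-\Big(\int bz\,d\mu\Big)^2\Big]
=\int\big(S_t+(SV)_x\big)z^2d\mu+2\int Szf\,d\mu. \label{sym}
\end{align}
We have no bound on $\rho_x$ that is uniform in $\theta$. None is needed, because~\eqref{pde} gives
\[
S_t+(SV)_x=S\big[2V_uu_x-V_{uu}(u_t+Vu_x)/V_u\big],
\]
which is uniformly bounded. The scalar $\alpha=\ip{e(q)}z$ satisfies $|\alpha_t-\lambda(q)\alpha_x|\le C(|z|+|f|)$. For an affine function $\beta(x)>-1$, define
\[
\mathcal W=\int_0^L\Big[\int Sz^2d\mu+\beta\alpha^2\Big]dx,\qquad
\Phi=\int SVz^2d\mu-\Big(\int bz\,d\mu\Big)^2-\beta\lambda(q)\alpha^2.
\]
Then $\dot{\mathcal W}\le\Phi|_{x=0}-\Phi|_{x=L}+C(\|z\|^2+\|f\|^2)$.

We choose $\beta$ for the original fleet at $q=0$. There the integrand of $\mathcal W$ is $|Pz|^2+(1+\beta)\alpha^2$, and
\[
\Phi=\ip{APz}{Pz}-(1+\beta)\lambda_0\alpha^2.
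\]
At $x=0$ we have $|z|\le C|\alpha|$, so a large $\beta(0)$ gives $\Phi\le-|z|^2$. At $x=L$ we have $\alpha^2\le C(|Pz|^2+g^2)$, so a small $1+\beta(L)>0$ gives $\Phi\ge c_1|z|^2-Cg^2$ with $c_1>0$. For small $\varepsilon_1$ and large $n$, these quadratic forms change by an arbitrarily small multiple of $|z|^2$. Hence $\mathcal W$ is uniformly equivalent to $\|z\|^2$, and
\begin{align}
\dot{\mathcal W}\le C\big(\mathcal W+\|f\|^2+g^2\big). \label{W}
\end{align}

\emph{Proof of~\eqref{H2}.} Differentiate $\mathcal R(q)_t+q_x=0$ in time. The functions $z_j=\partial_t^jq$, $j=0,1,2$, satisfy~\eqref{z} with $g=U^{(j)}$ and
\[
f_0=0,\qquad |f_1|\le C|z_1|^2,\qquad |f_2|\le C\big(|z_1||z_2|+|z_1|^3\big).
\]
As $|z_1|\le C\varepsilon_1$, we can sum~\eqref{W} over $j$ and apply Gronwall's lemma. The identities $q_x=-\mathcal R'z_1$, $q_{xt}=-\mathcal R'z_2-\mathcal R''(z_1,z_1)$ and $q_{xx}=-\mathcal R'q_{xt}-\mathcal R''(q_x,z_1)$ show that $\sum_j\|z_j\|$ is uniformly equivalent to $\|q\|_{H^2}$.

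\emph{Proof of~\eqref{compare}.} The difference $z=\bar q-q$ satisfies~\eqref{z} with $g=0$ and $|f|\le C(|z|+\eta_n+\eta_{n'})|\bar q_x|$. Apply~\eqref{W} and Gronwall's lemma.
\end{proof}

\begin{thm}\label{thm:nl}
Let Assumption~\ref{A} hold and let $\omega^\star=\infty$. For every $\omega>0$ and $h>0$, there are constants $\delta,M>0$ and a controller as in Definition~\ref{etc}, with $T_s\ge h$, $\sigma>0$ and smooth $\chi$, with the following property. For every $r_0\in H_0^2(0,L;X)$ with $\|r_0\|_{H^2}+\|r_0\|_\infty\le\delta$, the nonlinear model~\eqref{pde}--\eqref{bc} in closed loop has a unique solution $r\in C^1([0,L]\times[0,\infty);X)$, and
\begin{align}
\|r(t)\|_{C^1}+|U(t)|\le M\ee^{-\omega t}\|r_0\|_{H^2},\qquad t\ge0. \label{main}
\end{align}
\end{thm}
\begin{proof}
Take the controller and the number $\varepsilon$ of Lemma~\ref{robust} for the rate $\omega_1=4\omega+3\gamma$, with $\sigma>0$ and smooth $\chi$. A $C^1$ solution of~\eqref{quasi} solves~\eqref{lin} with $f=(A-\mathcal A(q))q_x$, and $\|f\|\le C\|q\|_{C^1}\|q\|$. Fix $\varepsilon_2\le\varepsilon_1$, smaller than the radius of the common ball, such that $\|q\|_{C^1}\le\varepsilon_2$ implies $\|f\|\le\varepsilon\|q\|$.

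The initial flow $q_0$ belongs to $H_0^2$, with $\|q_0\|_{H^2}\le C\|r_0\|_{H^2}$ and $\|q_0\|_\infty\le C\delta$. Shrink its support by a dilation, mollify it in $x$, and average it over cells. This gives smooth compactly supported data $q_0^n\to q_0$ in $H^2$, with $\|q_0^n\|_\infty\le\|q_0\|_\infty$. For small $\delta$ and large $n$, both $\|q_0^n\|_\infty$ and $\|q_0^n\|_{C^1}$ are at most $\varepsilon_2/2$.

Suppose that the closed loop has a unique $C^1$ solution on $[0,t_k]$; for $k=0$ there is nothing to assume. This determines $U$ on $[0,t_{k+1}]$, where it is smooth and vanishes near $t=0$. Let $q^n$ solve the $n$th system with this input and the data $q_0^n$. Let $T_n\le t_{k+1}$ be the largest time up to which $q^n$ exists with $\|q^n\|_{C^1}\le\varepsilon_2$. By Lemma~\ref{energy} and the continuation principle,
\begin{align}
T_n=t_{k+1}\qquad\text{or}\qquad\|q^n(T_n)\|_{C^1}=\varepsilon_2. \label{alt}
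\end{align}
Pass to a subsequence with $T_n\to T$.

On $[0,T_n]$, the functions $q^n$ are uniformly bounded in $H^2$ by~\eqref{H2}, and uniformly Lipschitz in time with values in $H$. By~\eqref{interp}, they are uniformly H\"older continuous in time with values in $C^1$. In particular $T>0$. By~\eqref{compare} and~\eqref{interp}, they form a Cauchy sequence in $C([0,T'];C^1)$ for each $T'<T$. The limit extends to a $C^1$ solution $q$ of~\eqref{quasi} and~\eqref{bc} on $[0,T]$. It satisfies~\eqref{H2} and $\|q\|_{C^1}\le\varepsilon_2$, and $q^n(T_n)\to q(T)$ in $C^1$.

By~\eqref{compare}, any $C^1$ solution with the same data and input equals $q$ as long as it stays near the equilibrium. By continuity it then equals $q$ throughout their common interval. So $q$ agrees with the solution already constructed, and it is the unique closed-loop solution on $[0,T]$.

Lemma~\ref{robust} now gives $\|q(t)\|\le C\ee^{-\omega_1t}\|q_0\|$ and $\|U\|_{H^2(0,T)}\le C\|q_0\|$. With~\eqref{H2} and~\eqref{interp} we obtain
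\begin{align}
\|q(t)\|_{C^1}\le C\ee^{(3\gamma-\omega_1)t/4}\|q_0\|_{H^2}=C\ee^{-\omega t}\|q_0\|_{H^2},\qquad t\le T, \label{boot}
\end{align}
where $C$ is independent of $k$ and $T$. Choose $\delta$, once for all $k$, so that the right side is at most $\varepsilon_2/2$. The second alternative in~\eqref{alt} then fails for large $n$, so $T=t_{k+1}$. By induction the solution is global. Finally, \eqref{main} follows from~\eqref{boot}, the inequality $\|r\|_{C^1}\le C\|q\|_{C^1}$, and the bound on $U_k$ in Lemma~\ref{robust}.
\end{proof}

\subsection{Limitation of all triggering rules}
The estimate~\eqref{main} loses derivatives. The next theorem shows that such a loss does not by itself allow fast decay.

\begin{thm}\label{thm:no}
Let Assumption~\ref{A} hold, and suppose that $\nu$ has no singular continuous part. For every $h>0$, no rate $\omega>\max\{\omega^\star,0\}$ is attainable for the nonlinear model. Consequently, for such a fleet, all rates are attainable for the nonlinear model if and only if $\nu$ has no atom.
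\end{thm}
\begin{proof}
Suppose that $\omega$ is attainable, with $\chi$ and $m$ as in Definition~\ref{att}. Fix $\max\{\omega^\star,0\}<\omega'<\omega$. By Lemma~\ref{zeros}(c), for large $\Lambda$ there are zeros $s_j$, $j\ge1$, with $\Re s_j>-\omega'$ and
\[
\xi_j=\Im s_j\in[2j\Lambda,(2j+1)\Lambda].
\]
Define $r^j$ by~\eqref{data}. For $s$ in a fixed vertical strip, $|\int\ee^{st}\varphi\,dt|\le C|\Im s|^{-2}$, while $\int\ee^{t\Re s}\varphi\,dt$ is bounded below. Since $|\xi_i-\xi_j|\ge\Lambda|i-j|$ and $\xi_i+\xi_j\ge\Lambda j$, we can fix $\Lambda$ and $c_2>0$ such that
\begin{align}
|\Gamma_{s_i}(r^i)|-\sum_{j\ne i}|\Gamma_{s_i}(r^j)|\ge3c_2\qquad\text{for all }i. \label{dom}
\end{align}

\emph{Many separated inputs are needed.} Fix $n$. For $E\subset\{1,\dots,n\}$ put $r_E=\sum_{j\in E}r^j$, so that $\|r_E\|_{(m)}\le Cn^{m+1}$. For small $\eta>0$, let $\eta U_E$ be the input associated with the initial state $\eta r_E$. Then $|U_E(t)|\le Cn^{m+1}\ee^{-\omega t}$. Integrating~\eqref{mode} gives
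\[
|\widehat U_E(s_i)-\Gamma_{s_i}(r_E)|\le C\eta\,n^{2m+3},\qquad i\le n.
\]
Choose $\eta$, depending on $n$, so that the right side is at most $c_2/2$. If $E\ne E'$, apply~\eqref{dom} with $i$ in their symmetric difference. It yields $\int_0^\infty\ee^{\omega't}|U_E-U_{E'}|\,dt\ge2c_2$. For $T=C_1\ln n$ with $C_1$ large, the integral over $t>T$ is at most $c_2$. Hence
\begin{align}
\int_0^T\ee^{\omega't}|U_E-U_{E'}|\,dt\ge c_2\qquad(E\ne E'). \label{sep}
\end{align}

\emph{Few separated inputs exist.} On $[0,T]$, each $U_E$ is determined by at most $T/h+1=O(\ln n)$ pairs $(a_j,\tau_j)$, with $|a_j|\le Cn^{m+1}$ and $0\le\tau_j\le T$. We pad shorter lists with zero amplitudes. Since $\|\chi(\cdot-\tau)-\chi(\cdot-\tau')\|_{L^1}=|\tau-\tau'|$, the input depends on these parameters with Lipschitz constant $n^{O(1)}$ in the norm of~\eqref{sep}. The parameter set can therefore be cut into $n^{O(\ln n)}$ boxes, none of which contains two inputs satisfying~\eqref{sep}. Thus $2^n\le n^{O(\ln n)}$, which is false for large $n$.

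The last claim follows from Lemma~\ref{zeros}(c) and Theorem~\ref{thm:nl}.
\end{proof}

\section{Effect of the AV Penetration Rate}\label{s5}

\subsection{Diverse human drivers}
Call a population $\mu_{\rm h}$ \emph{diverse} if the image of $bc\,\mu_{\rm h}$ under $v$ has a density $g$ that is continuous and positive on an interval $(v_1,v_2)$ and zero elsewhere.

\begin{lem}\label{AD}
Let the fleet consist of a diverse population and finitely many further types with pairwise distinct speeds. Then $\nu$ has no singular continuous part. The positive eigenvalues of $A$ are the points $\lambda\in(v_-,v_+)\setminus(v_1,v_2)$ with $c/(v-\lambda)\in X$ and $G(\lambda)=1$, and at these points $\nu(\{\lambda\})=F(\lambda)$. In particular, if all the further speeds lie in $[v_1,v_2]$, then $\omega^\star=\infty$.
\end{lem}
\begin{proof}
The closure $X_c$ of $\{c\,\phi(v):\phi\text{ bounded}\}$ reduces both $A$ and multiplication by $v$. On $X_c^\perp$ these two operators agree, so $A$ has no singular continuous spectrum there. On $X_c$ the vector $c$ is cyclic for $A$, and
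\[
\ip c{(A-z)^{-1}c}=\frac{G(z)}{1-G(z)}.
\]
The singular part of a finite positive measure is carried by the points at which its Borel transform tends to infinity~\cite[Ch.~11]{Si}. Here this requires $G(\lambda+\ii0)=1$. On $(v_1,v_2)$ that is impossible, since $\liminf_{\epsilon\downarrow0}\Im G(\lambda+\ii\epsilon)\ge\pi g(\lambda)>0$. The complement of $[v_1,v_2]$ and of the further speeds is a finite union of intervals, and $G$ is strictly increasing on each. The singular part is therefore carried by a finite set.

An eigenvector satisfies $(v-\lambda)f=c\ip cf$. If $\ip cf=0$, then $f$ is supported on $\{v=\lambda\}$. Up to a null set this contains at most one type, so $f=0$. Hence $f$ is a multiple of $c/(v-\lambda)$ and $G(\lambda)=1$. The converse is immediate. Square integrability excludes $\lambda\in(v_1,v_2)$. For $0<\lambda\le v_-$ we have $G(\lambda)>G(0)>1$, and for $\lambda\ge v_+$ we have $G(\lambda)<0$. The last claim follows from Lemma~\ref{zeros}(c).
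\end{proof}

\subsection{The critical penetration rate}
Fix the occupancy $u^\star$. Let $\mu_{\rm h}$ be a diverse human population, and let $\mu_{\rm a}$ be carried by one AV type with parameters $v_{\rm a},b_{\rm a},c_{\rm a}$. Assume that each population alone satisfies~\eqref{cong}. The mixed fleet
\[
\mu=(1-p)\mu_{\rm h}+p\mu_{\rm a}
\]
then satisfies~\eqref{cong} as well. The penetration rate $p$ is the share of the occupied area taken by AVs, and it increases with their share by number. With $k_{\rm a}=-u^\star V_{\rm a}'(u^\star)$,
\begin{align}
G(\lambda)=(1-p)\int_{v_1}^{v_2}\frac{g(v)}{v-\lambda}\,dv+\frac{p\,k_{\rm a}}{v_{\rm a}-\lambda}. \label{Gp}
\end{align}
The two congestion conditions are $\int g(v)v^{-1}dv>1$ and $k_{\rm a}>v_{\rm a}$.

If $v_{\rm a}\notin[v_1,v_2]$, let $v_{\rm e}$ be the endpoint nearest to $v_{\rm a}$, and define
\begin{align}
I=\int_{v_1}^{v_2}\frac{g(v)}{v-v_{\rm e}}\,dv,\qquad
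p_c=\frac{I-1}{I+k_{\rm a}/(v_{\rm e}-v_{\rm a})}, \label{pc}
\end{align}
with $p_c=1$ if $I$ is infinite. When $I$ is finite, the congestion conditions give $0<p_c<1$.

\begin{thm}\label{thm:pen}
In the setting of this subsection, let $0<p<1$.
\begin{enumerate}
\item[(i)] If $v_{\rm a}\in[v_1,v_2]$, or if $v_{\rm a}\notin[v_1,v_2]$ and $p>p_c$, then $\omega^\star=\infty$. Thus the nonlinear model can be regulated locally at every rate with every dwell time, in the sense of Theorem~\ref{thm:nl}.
\item[(ii)] If $v_{\rm a}\notin[v_1,v_2]$ and $p<p_c$, then $G=1$ has exactly one root $\lambda_1$ between $v_{\rm a}$ and $v_{\rm e}$. The rate $\omega^\star$ is given by~\eqref{oneatom} with $F_1=F(\lambda_1)$, and it is finite unless $F(\lambda_1)=0$. No rate above $\max\{\omega^\star,0\}$ is attainable for the linearized or the nonlinear model, however short the dwell time.
\item[(iii)] In case (ii), $F(\lambda_1)>0$ if $v_{\rm a}<v_1$ and every human type has $b\le b_{\rm a}$ and $c\le c_{\rm a}$.
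\end{enumerate}
\end{thm}
\begin{proof}
Lemma~\ref{AD} settles the case $v_{\rm a}\in[v_1,v_2]$. Otherwise a positive eigenvalue must be a root of $G=1$ in the gap between $v_{\rm a}$ and $v_{\rm e}$, or at $v_{\rm e}$.

If $v_{\rm a}<v_1$, then $G$ increases across the gap from $-\infty$ to
\[
G(v_1)=(1-p)I-\frac{p\,k_{\rm a}}{v_1-v_{\rm a}}.
\]
This value exceeds $1$ for $p<p_c$ and is less than $1$ for $p>p_c$. If $v_{\rm a}>v_2$, then $G$ increases across the gap from
\[
G(v_2)=(1-p)I+\frac{p\,k_{\rm a}}{v_{\rm a}-v_2}
\]
to $+\infty$. Now $I<0$, and $G(v_2)$ is less than $1$ for $p<p_c$ and exceeds $1$ for $p>p_c$. In both cases there is exactly one positive eigenvalue for $p<p_c$ and none for $p>p_c$. Claims (i) and (ii) follow from Lemma~\ref{zeros}(c) and Theorems~\ref{thm:lin}--\ref{thm:no}.

In (iii), every human type has $v>\lambda_1$. Therefore
\[
\int\frac c{v-\lambda_1}\,d\mu=\int\frac1b\,\frac{bc}{v-\lambda_1}\,d\mu\ge\frac{G(\lambda_1)}{b_{\rm a}}=\frac1{b_{\rm a}},
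\]
and likewise $\int b(v-\lambda_1)^{-1}d\mu\ge1/c_{\rm a}$.
\end{proof}

\begin{remark}
If all humans share one type, with a speed different from $v_{\rm a}$, then $X$ is two-dimensional. The equation $G=1$ has a root between the two speeds for every $0<p<1$, and~\eqref{oneatom} always applies. A two-class model therefore cannot show the transition at $p_c$.
\end{remark}

\subsection{Worked examples}
\emph{The speed laws of~\cite{ZY}.} That paper uses equilibrium speeds of $32$ km/h for HVs and $15$ km/h for AVs. With these rounded values, its fundamental diagrams give $-u^\star V_{\rm h}'=120$ km/h and $k_{\rm a}=90$ km/h. Its densities and spacings give $p\approx0.62$.

Shift the human speed law by individual offsets in $(-w,w)$, with the occupied area distributed parabolically. Then $g(v)=90w^{-3}\big(w^2-(v-32)^2\big)$. For $w<17$, \eqref{pc} gives
\[
p_c=\frac{180/w-1}{180/w+90/(17-w)}.
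\]
For $w=6$ we get $p_c=319/420\approx0.76$. The hypotheses of (iii) hold, so the decay rate at $p=0.62$ is limited. For $w=12$ we get $p_c=14/33\approx0.42$, and every rate is attainable at the same $p$. For $17\le w<32$, every rate is attainable at every $0<p<1$.

\emph{A fleet that needs diversity.} In dimensionless units, take $b=1$, $V_{\rm a}=3-10u$, $V_{\rm h}=19-50u$ and $u^\star=1/5$, with flows $1/10$ and $9/10$. Then
\[
G(\lambda)=\frac1{1-\lambda}+\frac5{9-\lambda},\qquad \lambda_0=1,\quad\lambda_1=5,\quad F_0=\frac7{15},\quad F_1=\frac8{15}.
\]
Here $\omega^\star<0$, so by Theorem~\ref{thm:no} no positive rate is attainable with any dwell time. Now replace an arbitrarily small share of this fleet, at the same occupancy, by a diverse population whose speed range contains $[1,9]$. The equilibrium remains congested. By Lemma~\ref{AD} and Theorem~\ref{thm:nl}, every rate becomes attainable with every dwell time.

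\section{Conclusion and Future Work}\label{s6}
For congested first-order multi-class traffic with a prescribed inflow mix, a dwell time limits the decay rate of the linearized model exactly when the echo of the congestion wave persists at high frequency. When the echo vanishes there, one inflow detector and one ramp meter regulate the nonlinear model locally at any rate. For diverse human drivers and one AV type, this happens if the AVs travel within the human speed range, or if their share exceeds~\eqref{pc}. This gives a precise sense in which a high penetration rate helps event-triggered control. It also shows that choosing the AV speed within the human range has the same effect at every penetration rate.

The overshoot $M$ and the radius $\delta$ in Theorem~\ref{thm:nl} depend on the rate, the dwell time and the fleet, which the controller must know. We have not estimated them. When $\omega^\star$ is finite, we proved that the rates below it are attainable only for the linearized model. The nonlinear version of that statement, large perturbations, and second-order models with a reflecting inlet are left for future work.

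\end{document}
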